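# Experience Generalization That Need Not Vanish: Exact Convergence Conditions and Rates for Minimax-QS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax-QS learns a zero-sum Markov game by spreading each experience to similar entries of its action value table. Ribeiro, Pegoraro and Costa showed that it converges if the spreading vanishes as fast as the learning rate. We replace this hypothesis by a necessary and sufficient condition, for every guaranteed level of exploration. We then show that no vanishing schedule is needed if several Minimax-QS tables are checked against each other. The resulting algorithm converges whenever every entry is visited infinitely often, however wrong its similarity functions are. With high probability, at all times and against any opponent, its error is within a constant factor of the best of the bounds for a given chain of similarity functions. Lower bounds show that, for a fixed discount factor, this guarantee is optimal up to a logarithm, and that no schedule fixed in advance can provide it.

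**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning; G.3 [**Probability and Statistics**]: Stochastic processes

**General Terms**

Algorithms, Theory

**Keywords**

Markov games, Minimax-QS, spreading functions, almost sure convergence, adaptive estimation.

## 1. INTRODUCTION

A reinforcement learner can save experience by applying each observed transition to situations that it believes to be similar. If the belief is wrong, the learned values are biased. The bias depends on how often each situation occurs, and in a game this is partly decided by the opponent.

Ribeiro, Pegoraro and Costa [9] added such a spreading mechanism to Littman's Minimax-Q [6]. Let $\alpha_t$ be the learning rate and $\tau_t$ the largest weight with which an experience is spread to another entry. Their main result is that Minimax-QS converges if $\tau_t=O(\alpha_t)$. It does not say how much spreading is too much, or whether spreading brings any benefit.

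This paper answers both questions. Proposition 1 characterizes the schedules that converge in every game. Under the exploration assumption of [9], the exact condition is $\sum_t\alpha_t\tau_t<\infty$. Proposition 2 removes the vanishing requirement by letting the data decide how much spreading to keep, and gives a finite-time guarantee under arbitrary play. Proposition 3 gives the corresponding lower bounds.

The closest asymptotic results are those of Ribeiro and Szepesvári [10], Szepesvári and Littman [15], and Szepesvári and Smart [16]. They give sufficient conditions, based on quickly vanishing spreading or on a stationary sampling distribution. Finite-time results on experience sharing include those for aggregated states [1] and nearest neighbors [11], [20]. They concern a single agent, and their guarantees rely on the quality of the given aggregation or metric.

For Minimax-Q without spreading, Lee [3] gives finite-time bounds under independent sampling. For single-agent Q-learning under a fixed policy, Li et al. [5] and Peng [8] obtain the leading term $\tilde O(H^4/(\mu_{\min}\varepsilon^2))$. Here $H$ is the effective horizon, $\varepsilon$ the accuracy and $\mu_{\min}$ the smallest visit frequency. Time-varying policies are studied in [7]. We obtain this leading term for games and adaptive opponents, with $\mu_{\min}$ replaced by the rate at which entries *receive* experience. The learner need not know either rate, or which similarity function to trust.

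Our checking step is an instance of Lepskii's method [4], which was applied to off-policy evaluation in [14]. Other borrowed ideas are credited where they are used.

## 2. MULTI-AGENT REINFORCEMENT LEARNING

This section fixes the model and recalls the two learning rules.

### 2.1 Markov Games

Let $S$ be a finite set of states, and let $A$ and $\bar A$ be the finite action sets of the maximizer and the minimizer, with $|A||\bar A|\ge2$. An *entry* is an element of $X=S\times A\times\bar A$, and $d=|X|$. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. All norms are maximum norms.

Rewards lie in $[0,1]$ and initial tables in $[0,H]^X$. Any bounded rewards and fixed initial table can be brought to this form by an affine change of scale.

For a table $Q$, let $\mathrm{val}_sQ$ be $\max_a\min_{\bar a}Q(s,a,\bar a)$ if moves alternate, and the mixed value of the matrix $Q(s,\cdot,\cdot)$ if they are simultaneous. In both cases $\mathrm{val}_s$ is monotone and commutes with adding constants, so it is nonexpansive. Moreover,

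$$\mathrm{val}_s f(Q)\le f(\mathrm{val}_sQ)\quad\text{for nondecreasing concave } f, \tag{1}$$

where $f$ acts entrywise. The reverse inequality holds for nondecreasing convex $f$. For alternating moves these are equalities. For simultaneous moves, fix an optimal strategy of the minimizer (respectively, the maximizer) and apply Jensen's inequality.

At time $t$ an entry $x_t$ is played, and a reward $r_t$ and a successor state $s'_t$ are observed. Let $\mathcal F_t$ be the history up to and including the choice of $x_t$ and of the step sizes at time $t$. Given $\mathcal F_t$, the law of $(r_t,s'_t)$ depends only on $x_t$. The *play* $(x_t)$ is otherwise arbitrary, and may depend on the learned tables.

The optimal table $Q^*\in[0,H]^X$ is the unique solution [12] of

$$Q^*(x)=\mathbb E[r_t+\gamma V^*(s'_t)\mid x_t=x],\qquad V^*(s)=\mathrm{val}_sQ^*.$$

We write $Y_t=r_t+\gamma V^*(s'_t)$ and $\xi_t=Y_t-Q^*(x_t)$. Thus $Y_t\in[0,H]$, $|\xi_t|\le H$ and $\mathbb E[\xi_t\mid\mathcal F_t]=0$.

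### 2.2 Minimax-Q and Minimax-QS

Given a learning rate $\alpha_t\in[0,1]$ and a spreading function $\sigma_t:X\times X\to[0,1]$, put $\beta_t(x)=\alpha_t\sigma_t(x_t,x)$. Minimax-QS updates every entry by

$$Q_{t+1}(x)=(1-\beta_t(x))\,Q_t(x)+\beta_t(x)\,[r_t+\gamma\,\mathrm{val}_{s'_t}Q_t]. \tag{2}$$

Minimax-Q is the case $\sigma_t(y,x)=\mathbf 1\{y=x\}$. The tables remain in $[0,H]^X$.

To unroll (2) we use

$$\Pi_{u,t}(x)=\prod_{i=u}^{t-1}(1-\beta_i(x)),\qquad w_{i,t}(x)=\beta_i(x)\,\Pi_{i+1,t}(x).$$

These satisfy $\sum_{i=u}^{t-1}w_{i,t}=1-\Pi_{u,t}$. If the steps involved are at most $1/2$ and have sum $m$, then

$$4^{-m}\le\Pi_{u,t}\le e^{-m}. \tag{3}$$

## 3. GENERALIZING MINIMAX-QS

We now describe a variant, *checked Minimax-QS*, in which the similarity functions do not decay. It takes a confidence level $\delta\in(0,1)$ and a chain of functions $g^k:X\times X\to[0,1]$ with

$$\mathbf 1\{y=x\}=g^0(y,x)\le g^1(y,x)\le\dots\le g^K(y,x).$$

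One example is the family $\tau^{\text{distance}}$ of [9], for increasing values of $\tau$. For $j\ge0$ define

$$q=1-\frac1{8H},\qquad L_j=\log\frac{2d(K+1)(j+1)(j+2)}{\delta},\qquad \eta_j=\frac{q^{2j}}{128HL_j}.$$

Each *level* $k$ keeps a table $Q^k$ and divides time into its own rounds $j=0,1,\dots$. In each round, every entry has a step budget of 1. Rounds of this kind go back to covering-time arguments such as [2]. Starting from $k_{-1}=K$, at time $t$:

1. Each level $k$ computes its *radius* $R^k_t=2Hq^j$, where $j$ is its current round.
2. Let $k_t$ be the largest $k\le k_{t-1}$ such that
$$\|Q^k_t-Q^l_t\|\le4R^l_t\quad\text{for all } l<k. \tag{4}$$
The learner's estimate is $\hat Q_t=Q^{k_t}_t$.
3. The players act, and $(x_t,r_t,s'_t)$ is observed.
4. Each level $k$ applies (2) to its own table. If its current round $j$ began at time $u$, it uses
$$\beta^k_t(x)=\min\Big\{\eta_j\,g^k(x_t,x),\ 1-\sum_{i=u}^{t-1}\beta^k_i(x)\Big\}.$$
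5. A level whose entries have all spent their budgets begins its next round at time $t+1$.

Every level is a run of Minimax-QS, and level 0 is a run of Minimax-Q. The learner changes table at most $K$ times. With $K=1$, a single similarity function is checked against Minimax-Q.

## 4. CONVERGENCE OF MINIMAX-QS

We first treat the original algorithm. Let $\alpha_t$ and $\sigma_t$ be deterministic, with

$$\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty,\qquad\liminf_t\,\min_x\sigma_t(x,x)>0,$$

and put $\tau_t=\max_{y\ne x}\sigma_t(y,x)$.

Fix a sequence $p_t\in[0,1/d]$, the guaranteed level of exploration. Call a play *admissible* if it has two properties:

- $\sum_t\alpha_t\mathbf 1\{x_t=x\}=\infty$ almost surely, for every $x$.
- For some integer $\ell\ge1$, $\mathbb P(x_t=x\mid\mathcal F_{t-\ell})\ge p_t$ for all $x$ and all $t\ge\ell$.

For $p\equiv0$ this is just the usual requirement for Minimax-Q.

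**PROPOSITION 1.** *Fix $S$, $A$, $\bar A$ and $\gamma$. Minimax-QS converges to $Q^*$ almost surely, in every game and under every admissible play, if and only if*

$$\lim_{u\to\infty}\ \sup_{v\ge u}\ \sum_{t=u}^{v-1}\alpha_t(\tau_t-c\,p_t)=0\qquad\text{for every }c>0. \tag{5}$$

*If (5) fails, there are a game and an admissible play for which $Q_t\to Q^*$ has probability zero.*

Condition (5) says that, over every late time interval, the spreading is negligible compared with the guaranteed exploration, up to a remainder that tends to zero. It holds whenever $\tau_t=o(p_t)$.

For $p\equiv0$ it reads $\sum_t\alpha_t\tau_t<\infty$, which contains the hypothesis $\tau_t=O(\alpha_t)$ of [9]. With $\alpha_t\asymp1/t$, that hypothesis requires $\tau_t=O(1/t)$. In fact $\tau_t\asymp1/\log^2t$ is enough, while $\tau_t\asymp1/\log t$ is not.

If $\alpha_t\asymp t^{-\omega}$, $p_t\asymp t^{-\pi}$ and $\tau_t\asymp t^{-\rho}$ with $1/2<\omega\le1$, the exact condition is $\rho>\min\{\pi,1-\omega\}$. The condition of [9] is $\rho\ge\omega$.

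### 4.1 Relating the Error to the Spreading Bias

Define the *spreading bias* by

$$B_t(x)=\sum_{i<t}w_{i,t}(x)\,[Q^*(x_i)-Q^*(x)].$$

The next theorem shows that it decides convergence on each individual run. That $B_t\to0$ is sufficient is a form of the reduction in [15], and the treatment of the noise is classical [17].

**THEOREM 1.** *Let the steps $\beta_t(x)\in[0,1]$ be $\mathcal F_t$-measurable. Almost surely on the event that $\sum_t\beta_t(x)=\infty$ and $\sum_t\beta_t(x)^2<\infty$ for all $x$,*

$$\frac{\limsup_t\|B_t\|}{1+\gamma}\le\limsup_t\|Q_t-Q^*\|\le\frac{\limsup_t\|B_t\|}{1-\gamma}.$$

*Proof.* Fix $x$ and omit it from the notation. On the given event, $\Pi_{u,t}\to0$ for each $u$. Hence, for every bounded sequence $(z_i)$,

$$\limsup_t\Big|\sum_{i<t}w_{i,t}z_i\Big|\le\limsup_t|z_t|. \tag{6}$$

With $N_t=\sum_{i<t}w_{i,t}\xi_i$, unrolling (2) gives

$$Q_t-Q^*-B_t=\Pi_{0,t}(Q_0-Q^*)+N_t+\gamma\sum_{i<t}w_{i,t}\,[\mathrm{val}_{s'_i}Q_i-V^*(s'_i)].$$

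The martingale $\sum_i\beta_i\xi_i$ converges almost surely on the event, because its conditional variances are summable there. So its tails $U_t=\sum_{i\ge t}\beta_i\xi_i$ tend to zero. Since

$$N_{t+1}+U_{t+1}=(1-\beta_t)(N_t+U_t)+\beta_tU_t,$$

(6) gives $N_t\to0$. Applying (6) once more, we get

$$\limsup_t\|Q_t-Q^*-B_t\|\le\gamma\limsup_t\|Q_t-Q^*\|.$$

Both bounds follow from the triangle inequality. ∎

Under any admissible play, the event in Theorem 1 has probability one.

### 4.2 A Proof of Sufficiency

Assume (5) and fix $x$. Split the step into its own part $o_t=\beta_t(x)\mathbf 1\{x_t=x\}$ and its foreign part $f_t=\beta_t(x)-o_t\le\alpha_t\tau_t$. The total weight of foreign experience obeys

$$F_0=0,\qquad F_{t+1}=(1-\beta_t(x))F_t+f_t.$$

We have $F_t\in[0,1]$ and $|B_t(x)|\le HF_t$. By Theorem 1, it is enough to prove $F_t\to0$.

Put $D_t=\alpha_t[\mathbf 1\{x_t=x\}-\mathbb P(x_t=x\mid\mathcal F_{t-\ell})]$. Along each residue class modulo $\ell$, the partial sums of $D_t$ form an $L^2$-bounded martingale. Hence $\sum_tD_t$ converges almost surely.

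There is a constant $c_0>0$ such that, for large $t$,

$$o_t\ge c_0\alpha_t\mathbf 1\{x_t=x\}\ge c_0(\alpha_tp_t+D_t).$$

Fix $\theta\in(0,1)$. Condition (5) with $c=c_0\theta/2$ now yields

$$\zeta_u:=\sup_{v\ge u}\sum_{t=u}^{v-1}\Big(f_t-\frac\theta2\,o_t\Big)\longrightarrow0.$$

Whenever $F_t\ge\theta$, we have $F_{t+1}-F_t\le f_t-\theta o_t$. So if $F_t\ge\theta$ for all $t\in[u,v)$, then

$$F_v\le F_u+\zeta_u-\frac\theta2\sum_{t=u}^{v-1}o_t. \tag{7}$$

Since $\sum_to_t=\infty$, this forces $F_t<\theta$ infinitely often. An excursion above $\theta$ that starts at time $u$ has $F_u\le\theta+\alpha_{u-1}$, and by (7) it never exceeds $\theta+\alpha_{u-1}+\zeta_u$. Thus $\limsup_tF_t\le\theta$, and $\theta$ was arbitrary. ∎

If $\sum_t\alpha_t\tau_t<\infty$, then $\zeta_u\to0$ without any use of $D_t$. This condition therefore also suffices for history-dependent $\alpha_t$ and $\sigma_t$, provided the standing assumptions hold almost surely.

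### 4.3 A Proof of Necessity

Suppose (5) fails. The proof has three steps: we select time intervals, build a game and a play, and bound the bias from below.

*The intervals.* There are $c,z>0$ and infinitely many disjoint finite intervals on which $\sum\alpha_t(\tau_t-cp_t)\ge z$. Once $\alpha_t\le z$, each of them can be cut into pieces with $\sum\alpha_t\tau_t\in[z,3z]$. On at least one piece, $\sum\alpha_t(\tau_t-cp_t)$ is positive. This gives disjoint intervals $I_n$ with

$$z\le\sum_{I_n}\alpha_t\tau_t\le3z,\qquad\sum_{I_n}\alpha_tp_t\le3z/c.$$

Passing to a subsequence, there is one pair $y\ne x$ with $\sum_{I_n}\alpha_t\sigma_t(y,x)\ge z/d^2$ for all $n$. Passing to a further subsequence, the sum of $\alpha_t$ outside $\bigcup_nI_n$ is infinite.

*The game and the play.* Let the next state be uniform on $S$ after every entry. Let the reward be 0 at $x$ and 1 elsewhere. Then $Q^*(x')-Q^*(x)=1$ for all $x'\ne x$, so $B_t(x)=F_t$.

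Choose a player who has at least two actions. If $x$ and $y$ have the same state, choose a player whose actions in $x$ and $y$ differ. Say this player has $M$ actions.

Both players act uniformly and independently, with one exception. At times in $\bigcup_nI_n$, in the state of $x$, the chosen player gives its action in $x$ probability $dp_t/M$, and divides the rest equally among its other actions.

At such times, given $\mathcal F_{t-1}$, entry $x$ has probability $p_t$, entry $y$ has probability at least $1/d$, and every entry has probability at least $p_t$. At other times every entry has probability $1/d$. By martingale convergence as in Section 4.2, the play is admissible with $\ell=1$.

*The bias.* Martingale convergence also shows that, almost surely for all large $n$,

$$\sum_{I_n}f_t\ge\sum_{I_n}\alpha_t\sigma_t(y,x)\mathbf 1\{x_t=y\}\ge\frac z{2d^3},\qquad\sum_{I_n}\beta_t(x)\le m:=3z+\frac{3z}c+1.$$

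By (3), $B_t(x)\ge4^{-m}z/(2d^3)$ just after each such interval. Theorem 1 gives $\limsup_t\|Q_t-Q^*\|>0$ almost surely. ∎

## 5. CONVERGENCE WITHOUT VANISHING SPREADING

We turn to checked Minimax-QS. The *mismatch* of level $k$ at time $t$ is

$$b^k_t=\max_{x,\,j}\ \sum_{\substack{i<t\\ i\text{ in round }j\text{ of level }k}}\beta^k_i(x)\,|Q^*(x_i)-Q^*(x)|.$$

The steps of a complete round sum to 1, so the inner sum is then the average difference in value between an entry and the sources of its updates. Put $\bar b^k_t=\max_{l\le k}b^l_t$. Then $\bar b^0_t=0$, and

$$\bar b^k_t\le\Delta_k:=\max\{|Q^*(y)-Q^*(x)|:g^k(y,x)>0\}.$$

**PROPOSITION 2.** *In every game, under every play and for every chain $g^0\le\dots\le g^K$, checked Minimax-QS has the following properties.*

1. *$\hat Q_t\to Q^*$ almost surely on the event that every entry is played infinitely often.*

2. *With probability at least $1-\delta$, for all $t$ simultaneously,*
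$$\|\hat Q_t-Q^*\|\le\min_{0\le k\le K}\big\{5R^k_t+24H\bar b^k_t\big\}. \tag{8}$$
*On the same event, $\Delta_k=0$ implies $k_t\ge k$ for all $t$.*

3. *Suppose that, for some level $k$, some integer $\ell\ge1$ and some $\nu>0$, we have $\mathbb E[g^k(x_{t+\ell},x)\mid\mathcal F_t]\ge\nu$ for all $t$ and $x$. Let $0<\varepsilon\le H$ and $n=\lceil8H\log(10H/\varepsilon)\rceil$. With probability at least $1-2\delta$,*
$$\|\hat Q_t-Q^*\|\le\varepsilon+24H\Delta_k\qquad\text{for all }\ t\ge\frac{CL_n}{\nu}\Big(\frac{H^4}{\varepsilon^2}+\ell n\Big),$$
*where $C$ is an absolute constant.*

Taking $k=0$ in (8) shows that wrong similarity functions cost at most a factor of 5 in the bound for Minimax-Q. By the second claim of part 2, a correct similarity function is never switched off.

To read part 3, suppose $\mathbb P(x_{t+\ell}=y\mid\mathcal F_t)\ge\mu(y)$ for all $t$ and $y$. Level 0 then has $\nu=\mu_{\min}$, while level $k$ has $\nu=\min_x\sum_y\mu(y)g^k(y,x)$. If $H\Delta_k=O(\varepsilon)$, the guaranteed time to reach error $O(\varepsilon)$ falls by the ratio of these two numbers. The algorithm is given none of $\mu$, $\ell$, $\varepsilon$ or $\Delta_k$.

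### 5.1 The Error of a Single Table

**THEOREM 2.** *For each level $k$ and every play, with probability at least $1-\delta/(K+1)$,*

$$\|Q^k_t-Q^*\|\le R^k_t+12Hb^k_t\qquad\text{for all }t.$$

The proof compares the table with a concave function of $Q^*$. Monotone comparisons for Q-learning appear in [18]. The closest argument is that of Peng [8], who uses fixed envelopes and bounds their width through a quadratic function of $Q^*$. Here the quadratic is itself the envelope, and it shrinks from round to round. This allows it to pass through the minimax value, by (1), and through averages over different entries.

*Proof.* Omit $k$, and let $t_j$ be the stopping time at which round $j$ begins (infinite if it never does).

We prove the upper bound on $Q_t-Q^*$, with failure probability $\delta/(2K+2)$. For the lower bound, apply the same argument to $H-Q_t$. This table obeys (2) with rewards $1-r_t$ and the operator $Q\mapsto H-\mathrm{val}_s(H-Q)$, which has all the properties listed in Section 2.1.

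*Step 1: the envelope.* Put

$$\lambda_j=\frac{q^j}{2H},\qquad h_j=\lambda_jH^2,\qquad\psi_j(v)=v+\lambda_j(H^2-v^2).$$

On $[0,H]$ the function $\psi_j$ is concave, and

$$0\le\psi_j'\le1,\qquad0\le\psi_j(v)-v\le h_j,\qquad\psi_j-\psi_{j+1}\le\frac{h_j}{8H}. \tag{9}$$

Let $r\in[0,1]$ and $v\in[0,H]$. Since $r\le(1-\gamma)H$, convexity gives $(r+\gamma v)^2\le(1-\gamma)H^2+\gamma v^2$. This is equivalent to

$$r+\gamma\psi_j(v)\le\psi_j(r+\gamma v). \tag{10}$$

For $t_j\le t\le t_{j+1}$, let $E_t(x)=Q_t(x)-\psi_j(Q^*(x))$ and $m_t=\max_xE_t(x)$. By (1) and (10), for $i$ in round $j$,

$$r_i+\gamma\,\mathrm{val}_{s'_i}Q_i\le r_i+\gamma\psi_j(V^*(s'_i))+\gamma m_i\le\psi_j(Y_i)+\gamma m_i.$$

Expanding the quadratic gives $\psi_j(Y_i)=\psi_j(Q^*(x_i))+Z_i$, where

$$Z_i=\psi_j'(Q^*(x_i))\,\xi_i-\lambda_j\xi_i^2.$$

Also $\psi_j(Q^*(x_i))\le\psi_j(Q^*(x))+|Q^*(x_i)-Q^*(x)|$. Unroll (2) from $u=t_j$ and use $w_{i,t}\le\beta_i$. For $u\le t\le t_{j+1}$ we get

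$$E_t(x)\le\Pi_{u,t}(x)E_u(x)+\gamma\sum_{i=u}^{t-1}w_{i,t}(x)m_i+\sum_{i=u}^{t-1}w_{i,t}(x)Z_i+b_t. \tag{11}$$

*Step 2: the noise.* Fix $j$ and $x$. By (3), $\Pi_{u,t}(x)\ge1/4$ for $u\le t\le t_{j+1}$. For $i$ in round $j$ put

$$\theta_i=\frac{\lambda_j\beta_i(x)}{4\eta_j\Pi_{u,i+1}(x)}\in[0,\lambda_j],$$

and put $\theta_i=0$ otherwise. This variable is $\mathcal F_i$-measurable.

The variable $W_i=\theta_i\psi_j'(Q^*(x_i))\xi_i$ has conditional mean zero. It satisfies $|W_i|\le1/2$ and $\theta_iZ_i\le W_i-W_i^2$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the process $\exp(\sum_{i<t}\theta_iZ_i)$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever exceeds $e^{L_j}$ with probability at most $e^{-L_j}$.

These probabilities sum over $x$ and $j$ to $\delta/(2K+2)$. Outside the exceptional events, for all $j$, all $x$ and all $t\in[t_j,t_{j+1}]$,

$$\sum_{i=u}^{t-1}w_{i,t}(x)Z_i=\frac{4\eta_j}{\lambda_j}\,\Pi_{u,t}(x)\sum_{i=u}^{t-1}\theta_iZ_i\le\frac{4\eta_jL_j}{\lambda_j}=\frac{h_j}{8H}. \tag{12}$$

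*Step 3: induction over rounds.* Assume (12), fix a time $T$, and put

$$e_j=2h_j+8Hb_T,\qquad\kappa_j=\frac{h_j}{8H}+b_T.$$

We claim that $Q_{t_j}\le\psi_j(Q^*)+e_j$ whenever $t_j\le T$. This holds for $j=0$, because $2h_0=H$.

Suppose it holds for $j$. We show by induction on $t\in[t_j,\min\{T,t_{j+1}\}]$ that $m_t\le e_j+4\kappa_j$. Write $\Pi=\Pi_{t_j,t}(x)$, so that $1-\Pi\le3/4$. By (11), (12) and the bound on the earlier $m_i$,

$$E_t(x)\le\Pi e_j+\gamma(1-\Pi)(e_j+4\kappa_j)+\kappa_j\le\Big(1-\frac{1-\Pi}H\Big)e_j+4\kappa_j. \tag{13}$$

This completes the inner induction.

If $t_{j+1}\le T$, then $\Pi\le1/2$ at $t=t_{j+1}$, by (3). Now (13) and (9) give

$$Q_{t_{j+1}}-\psi_{j+1}(Q^*)\le\Big(1-\frac1{2H}\Big)e_j+4\kappa_j+\frac{h_j}{8H}=2h_j-\frac{3h_j}{8H}+8Hb_T\le e_{j+1}.$$

The claim follows. Finally, if $T$ lies in round $j$, then

$$Q_T-Q^*\le h_j+e_j+4\kappa_j\le4h_j+12Hb_T,$$

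and $4h_j=R_T$. ∎

### 5.2 A Proof of Convergence for Checked Minimax-QS

*Part 1.* Suppose every entry is played infinitely often. Then level 0 completes every round, so $R^0_t\to0$. For each $x$ we have $\sum_t\beta^0_t(x)=\infty$ and $\sum_t\beta^0_t(x)^2\le\sum_j\eta_j<\infty$. The spreading bias of level 0 is zero, so $Q^0_t\to Q^*$ by Theorem 1. By (4), $\|\hat Q_t-Q^0_t\|\le4R^0_t\to0$.

*Part 2.* A round $j$ of level $k$ that begins at $u$ is followed by the next one at the first $t$ with $\eta_j\sum_{i=u}^{t-1}g^k(x_i,x)\ge1$ for all $x$. By induction on $j$, higher levels begin each round no later than lower levels do. Hence $R^k_t$ is nonincreasing in both $k$ and $t$. By definition, $\bar b^k_t$ is nondecreasing in both.

With probability at least $1-\delta$, the bound of Theorem 2 holds at all levels. Assume this, and fix $t$ and $k$.

If $k\le k_t$, then (4) gives

$$\|\hat Q_t-Q^*\|\le4R^k_t+\|Q^k_t-Q^*\|\le5R^k_t+12H\bar b^k_t.$$

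If $k>k_t$, then level $k'=k_t+1\le k$ failed test (4) at some time $i\le t$. So for some $l\le k_t$,

$$4R^l_i<\|Q^{k'}_i-Q^l_i\|\le2R^l_i+24H\bar b^k_t.$$

It follows that $R^{k_t}_t\le R^l_i<12H\bar b^k_t$. Theorem 2 at level $k_t$ then gives $\|\hat Q_t-Q^*\|\le24H\bar b^k_t$. This proves (8). Radii are positive, so the second case cannot occur when $\Delta_k=0$.

*Part 3.* Suppose round $j$ of level $k$ begins at a finite time $u$. Fix $x$ and put

$$N=\Big\lceil\frac2\nu\Big(\frac1{\ell\eta_j}+L_j\Big)\Big\rceil,\qquad G=\sum_{i=u+\ell}^{u+(N+1)\ell-1}g^k(x_i,x).$$

Split $G$ into $\ell$ sums $G'$ of $N$ terms each, according to the residue of $i-u$ modulo $\ell$. Since $e^{-z}\le1-z/2$ on $[0,1]$, successive conditioning gives $\mathbb E[e^{-G'}\mid\mathcal F_u]\le e^{-N\nu/2}$ for each of them. By convexity, $\mathbb E[e^{-G/\ell}\mid\mathcal F_u]\le e^{-N\nu/2}$. Markov's inequality then gives $\mathbb P(G<1/\eta_j\mid\mathcal F_u)\le e^{-L_j}$.

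Take a union bound over $x$ and $j$. With probability at least $1-\delta$, every round $j$ lasts at most

$$(N+1)\ell\le\frac{2/\eta_j+4\ell L_j}{\nu}$$

steps.

Let $J$ be the least integer with $10Hq^J\le\varepsilon$. Then $J\le n$ and $q^{-J}\le12H/\varepsilon$. Since $q^{-2}-1\ge1/(4H)$, summing the round lengths shows that round $J$ begins by time

$$\frac{L_n}\nu\big(1024H^2q^{-2J}+4\ell n\big).$$

From then on $5R^k_t\le\varepsilon$, and (8) completes the proof. ∎

## 6. LOWER BOUNDS IN A ONE-STATE DOMAIN

Consider a game with one state, in which the maximizer has $d\ge2$ actions and the minimizer has one. The actions are played cyclically for $T$ steps, where $T$ is a multiple of $d$. Rewards take values in $\{0,1\}$ and have means $\bar r(x)$. Then

$$Q^*(x)=\bar r(x)+\gamma H\max_y\bar r(y).$$

Run checked Minimax-QS with $K=1$ and $g^1\equiv1$, and suppose the means differ by at most $\Delta$. Round $j$ lasts at most $d\lceil1/\eta_j\rceil$ steps at level 0, and exactly $\lceil1/\eta_j\rceil$ steps at level 1. Only $O(H\log T)$ rounds fit before time $T$. So (8) bounds the error, with probability at least $1-\delta$, by a constant times

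$$\min\Big\{H^2\sqrt{dL/T},\ \ H^2\sqrt{L/T}+H\Delta\Big\},\qquad L=\log\frac{dH\log(eT)}\delta. \tag{14}$$

Call a run of Minimax-QS *blind* if $Q_0$ is fixed and $\beta_t$ depends only on $x_0,\dots,x_t$. All the schedules of Proposition 1 are blind.

**PROPOSITION 3.** *In this domain the following hold.*

1. *For every $\gamma$, every $\Delta\ge0$ and every algorithm, there is a game whose means differ by at most $\Delta$ and in which, with probability at least $1/4$, the error at time $T$ is at least*
$$\frac H{16}\min\Big\{\sqrt{d/T},\ \sqrt{1/T}+\Delta\Big\}.$$

2. *Let $\gamma=0$. Every blind run has at least one of two defects at time $T$. Either its error exceeds $1/4$ in some game with deterministic rewards, or its error is at least $\frac18\sqrt{d/T}$ with probability at least $3/32$ in the game whose means all equal $1/2$.*

Part 1 shows that, for fixed $\gamma$, (14) is optimal up to a factor of order $\sqrt L$. It also shows that the coefficient $H$ of $\Delta$ has the right order. Part 2 shows that a blind run which protects against a wrong similarity function loses the benefit of a correct one. In particular, no blind run achieves (14) when $d/L$ and $T/(dL)$ are large and $\delta<3/32$.

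*Proof.* Fix an entry $x$. For part 1 we use Le Cam's two-point method. Start from the game with all means $1/2$. Either raise all means by $z_1=1/(4\sqrt T)$, or raise only $\bar r(x)$ by $z_2=\min\{\Delta,\frac14\sqrt{d/T}\}$.

A raise by $z$ increases $Q^*(x)$ by $Hz$, and each affected observation contributes at most $4z^2$ to the Kullback–Leibler divergence. The total divergence is therefore at most $1/4$ in either case. By Pinsker's inequality, the total variation distance is below $1/2$. So in one of the two games being compared, the error is at least $Hz/2$ with probability at least $1/4$. It remains to note that

$$\max\{z_1,z_2\}\ge\tfrac18\min\{\sqrt{d/T},\ \sqrt{1/T}+\Delta\}.$$

For part 2, we have $Q_T(x)=\Pi_{0,T}(x)Q_0(x)+\sum_iw_{i,T}(x)r_i$, and the weights do not depend on the game. Let $\Omega$ be the total weight of the $T/d$ visits to $x$.

Suppose $\Omega<1/2$. Compare the game whose rewards are all 0 with the game whose reward is 1 at $x$ and 0 elsewhere. The two values of $Q^*(x)$ differ by 1, and the two outputs differ by $\Omega$. So one of the errors exceeds $1/4$.

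Suppose $\Omega\ge1/2$, and let all means be $1/2$. Then $Q_T(x)-\mathbb EQ_T(x)$ is a weighted sum of independent signs. By the Cauchy–Schwarz inequality, its standard deviation $v$ is at least $\frac14\sqrt{d/T}$. Its fourth moment is at most $3v^4$. By the Paley–Zygmund inequality and symmetry, it is at least $v/2$ with probability at least $3/32$, and at most $-v/2$ with the same probability. On one of these two events, the error is at least $v/2$. ∎

## 7. CONCLUSION

Condition (5) describes exactly which spreading schedules preserve the convergence of Minimax-Q in every game, and it allows far slower decay than $O(\alpha_t)$. When tables are checked against each other, no decay has to be imposed. With high probability, a correct similarity function is then kept forever, and a wrong one costs only a constant factor in the error bound.

The finite-time result is not optimal in every parameter. Its factor $H^4$ matches the general bounds for Q-learning [5], [8], but variance-reduced and model-based methods with a simulator reach $H^3$ [13], [19]. For one agent with a fixed policy, the lower-order exploration term in [8] can be smaller than ours. Whether (8) can be combined with these improvements remains open, and the algorithm has not been evaluated experimentally.

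## 8. REFERENCES

[1] S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

[2] E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5:1–25, 2003.

[3] D. Lee. Finite-time analysis of minimax Q-learning for two-player zero-sum Markov games: Switching system approach. arXiv:2306.05700, 2023.

[4] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466, 1990.

[5] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72(1), 2024.

[6] M. L. Littman. Markov games as a framework for multi-agent reinforcement learning. In *Proceedings of ICML*, pages 157–163, 1994.

[7] P. Nanda and Z. Chen. A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132, 2025.

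[8] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

[9] C. H. C. Ribeiro, R. Pegoraro, and A. H. Reali Costa. Experience generalization for concurrent reinforcement learners: the Minimax-QS algorithm. In *Proceedings of AAMAS*, 2002.

[10] C. H. C. Ribeiro and C. Szepesvári. Q-learning combined with spreading: Convergence and results. In *Proceedings of the ISRF-IEE International Conference on Intelligent and Cognitive Systems*, pages 32–36, 1996.

[11] D. Shah and Q. Xie. Q-learning with nearest neighbors. In *Advances in Neural Information Processing Systems 31*, 2018.

[12] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10):1095–1100, 1953.

[13] A. Sidford, M. Wang, L. F. Yang, and Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. In *Proceedings of AISTATS*, 2020.

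[14] Y. Su, P. Srinath, and A. Krishnamurthy. Adaptive estimator selection for off-policy evaluation. In *Proceedings of ICML*, 2020.

[15] C. Szepesvári and M. L. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11(8), 1999.

[16] C. Szepesvári and W. D. Smart. Interpolation-based Q-learning. In *Proceedings of ICML*, 2004.

[17] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

[18] M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

[19] K. Zhang, S. M. Kakade, T. Başar, and L. F. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. arXiv:2007.07461, 2020.

[20] P. Zhao and L. Lai. Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490, 2023.
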